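# Cubic Neural Networks, Basins of Attraction, and the Shannon Limit

Claude

*Autonomous unpublished manuscript*

*Abstract* — **A set of stable states of a neural network is regarded as a code, and asynchronous energy descent as its decoder. Two trade-offs between rate and radius of attraction are determined for energy functions of any degree $d\ge 3$. In both, all $N$ neurons are counted and exposed to errors, and the order of the updates is arbitrary. If each fixed pattern of at most $\rho N$ errors, $0<\rho<1/2$, must be corrected for all but a vanishing fraction of the codewords, the optimal rate is proven to be exactly the Shannon limit $1-h(\rho)$. If every pattern of at most $t$ errors must be corrected for every codeword, the optimal redundancy is proven to be of order $t\log(N/t)$, as for unrestricted codes, for all $t$ from $1$ up to a small constant times $N$. Both results rest on a general embedding of decoding programs in cubic forms. Quadratic energy functions are not covered.**

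## I. Introduction

The aim of this paper is to find out how good an error-correcting code can be when its decoder is a neural network of bounded degree. We first recall the model and state the results. In Section II we show how a cubic energy function can run a program. In Section III we turn the outputs of the program into stable states with prescribed basins. Section IV treats worst-case errors. In Section V we show that the Shannon limit is attained when the errors do not depend on the codeword.

Hopfield [11] introduced networks of binary neurons that descend a quadratic energy, and Baldi [2] studied the extension to polynomials of degree $d$. We write the states as points of $H^N=\{0,1\}^N$; passing to $\pm1$ does not affect degrees. A *network of degree $d$* is a polynomial $P$ of degree at most $d$ on $H^N$. A *move* is a flip of one neuron that strictly lowers $P$. A state is *stable* if it admits no move, and a *descent* is a sequence of moves ending in a stable state. As in [2], the *basin* of $c$ consists of the states from which *every* descent ends at $c$. The *radius of attraction* of $c$ is the radius of the largest Hamming ball around $c$ contained in its basin. We use $|x|$ for Hamming weight, $\oplus$ for addition modulo 2, and $h$ for binary entropy. Logarithms are to base 2.

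Baldi asked whether traditional codes can be implemented in this way, and concluded that the cost is high. His method is interpolation, and at fixed degree it yields only polynomially many codewords. The outer-product rule stores fewer than $N$ [13], [17]. Codewords can be made global minima of an energy [5], [15], but this alone says nothing about basins.

Hillar and Tran [10] obtained $2^{\Theta(\sqrt N)}$ stable states that resist random errors at any rate below $1/2$. Chaudhuri and Fiete [6] obtained exponentially many that resist a positive fraction of errors. The bit-flipping decoder of Sipser and Spielman [20] is an energy descent, but its degree is the length of the parity checks, which grows as the rate approaches one. Expander codes reach capacity under a different, block-by-block decoder [3]. We know of no published network of fixed degree that reaches the Shannon limit at a positive rate.

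There are two natural ways to make the question precise.

1) Let $M_d(N,t)$ be the largest number of stable states with radius of attraction at least $t$ in a network of degree $d$ on $N$ neurons.

2) Let the errors be independent of the stored word, as in [17], but otherwise arbitrary. Call a rate $R$ achievable if, for all large $N$, some network of degree $d$ has a set $\mathcal C$ of at least $2^{RN}$ stable states with the following property. For every $e$ with $|e|\le\rho N$, the state $c\oplus e$ lies in the basin of $c$ for all but a fraction $o(1)$ of the $c\in\mathcal C$, uniformly in $e$. Let $R_d(\rho)$ be the supremum of the achievable rates.

We shall prove that, for every $d\ge3$,
$$N-\log M_d(N,t)=\Theta\big(t\log(N/t)\big)\qquad(1\le t\le c_0N),$$
$$R_d(\rho)=1-h(\rho)\qquad(0<\rho<1/2),$$
where $c_0>0$ is an absolute constant.

It is well known that local search can simulate computations when its auxiliary variables start in a prescribed state [18], [19]. Here they do not. At rates close to capacity the errors may outnumber the auxiliary neurons and rewrite all of them, for instance into the state in which the computation has just finished. Moreover, these neurons must end where they stood in the codeword, although the energy never increases. Section III overcomes these two difficulties.

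The coding ingredients are classical: concatenation [8], expander codes [20], random permutations against additive errors [9], [14], and the reduction to a few random choices [1]. Proposition 3 plays the role of a manipulation detection code [7], as in [9]. Squared linear constraints go back to [12].

## II. Programs and Energy Functions

A *program* acts on $n$ data bits $x$ and on $W$ cells. A cell is either blank or holds a bit, and initially all cells are blank. The program is a fixed list of $T\ge1$ instructions of three kinds.

a) *Read:* some blank cells are filled simultaneously. Each receives the truth value of an inequality $\lambda\ge0$, where $\lambda$ is an affine function, with integer coefficients, of the data and the nonblank cells.

b) *Write:* some data bits are overwritten simultaneously with the contents of specified nonblank cells.

c) *Erase:* some cells are made blank.

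A Boolean function of boundedly many bits takes two reads, by its disjunctive normal form. The binary digits of an affine function with values in $\{0,\dots,n^{O(1)}\}$ take $O(\log n)$ reads, starting from the most significant digit.

*Proposition 1:* Let a program transform the data by the map $\phi$, and let $0\le k\le n$. There is a cubic form $U(x,w)$ with integer coefficients, where $w$ consists of $2W+O(T\log n)$ neurons, two of which are called $s_1$ and $s_J$, such that every descent from $(x,0)$ has the following course.

1) As long as $w=0$ and $|x|\ne k$, the moves are exactly the data flips that bring $|x|$ nearer to $k$.

2) When the data reach a word $y$ of weight $k$, the only move turns on $s_1$, which then stays on.

3) The neuron $s_J$ stays off until the last move turns it on. The data are then $\phi(y)$.

If $W$, $T$ and the coefficients of the program are $n^{O(1)}$, so are the coefficients of $U$.

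*Proof:* We first make the program keep track of the weight of the data, which starts at $k$. Before each write on a set $S$ of positions, insert reads that record in binary both $\sum_{i\notin S}x_i$ and the weight that the data will have afterwards. After the write, erase the records that are no longer needed. This takes $O(\log n)$ additional cells, and the new program has $T'=O(T\log n)$ instructions. At each instruction, $\sum_{i\notin S}x_i$ now equals an affine function $\nu$ of cells that the instruction leaves unchanged. Here $S=\emptyset$ for a read or an erase.

Represent a cell by two neurons $(p,\bar p)$, with $(0,0)$ for blank and $(v,1-v)$ for the bit $v$. Call *active* the data bits and cells on which instruction $j$ operates. Define the holding form
$$F_j=\Big(\sum_{i\notin S}x_i-\nu\Big)^2+\sum_{\text{inactive cells}}(p+\bar p-\sigma)^2,$$
where $\sigma=0$ for a blank cell and $\sigma=1$ otherwise. This form involves no active neuron and vanishes when the instruction begins. Flipping any one inactive neuron makes it positive.

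Next define forms $D_j$ and $G_j$, the sums running over the active cells or positions:
$$\begin{aligned}
\text{read:}\quad &D_j=\sum(\bar p-p)(2\lambda+1),\qquad G_j=\sum(1-p-\bar p)^2;\\
\text{write:}\quad &D_j=G_j=\sum(x_i-p_i)^2;\\
\text{erase:}\quad &D_j=G_j=\sum(p+\bar p).
\end{aligned}$$
Here $p_i$ is the bit to be written in position $i$. Let $E_j=KF_j+D_j$, where $K$ exceeds the oscillation (maximum minus minimum) of every $D_j$.

From the beginning of instruction $j$, the moves of $E_j$ are exactly the flips of active neurons that differ from their intended values. All other flips raise $E_j$. The form $G_j$ is nonnegative everywhere, and along such a descent it vanishes exactly when the instruction is complete. For the initial adjustment of the weight, put
$$G_0=(|x|-k)^2,\qquad E_0=G_0+\sum_{\text{all cells}}(p+\bar p).$$
All these forms are quadratic.

We now add a clock $s_1,\dots,s_J$, where $J=2T'+1$. Put
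$$\Delta_{2j+1}=2G_j-1,\qquad \Delta_{2j+2}=E_{j+1}-E_j-2G_j-K',$$
with $K'$ so large that every $\Delta_{2j+2}$ is negative everywhere. Let
$$U=E_0+\sum_{\tau=1}^{J}s_\tau\Delta_\tau+K''\sum_{\tau=2}^{J}s_\tau(1-s_{\tau-1}),\tag{1}$$
where $K''>\max|\Delta_\tau|$.

Say that the clock shows $\tau$ if exactly $s_1,\dots,s_\tau$ are on. The last sum in (1) then prevents every clock flip except those of $s_\tau$ and $s_{\tau+1}$.

When the clock shows $2j$, the other neurons see the energy $E_j$ plus a constant. The clock cannot go back, and it can advance exactly when $G_j=0$.

When it shows $2j+1$, the other neurons see $E_j+2G_j$ plus a constant, and they sit at a strict local minimum of this form. The only move is the next tick, and if the clock shows $J$ there is none. The instructions are therefore carried out one after another, and 1)–3) follow. ∎

## III. Stable States

The form $U$ can be used only once, and only from $w=0$. We now add a lock that clears $w$, opens when the data fail a test, and closes again when the program has finished.

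Fix a system of linear equations with integer coefficients, one of which is $|x|=k$. Let $Z\subset H^n$ be its set of solutions, and let $Q(x)$ be the sum of the squared residuals. Fix also a *key* $\kappa:H^n\to H^{2m}$, each coordinate of which is a data bit or the constant 1. The lock consists of neurons $z=(z',z'')\in H^m\times H^m$ and one more neuron $g$. Finally, let $Y(x)$ be the set of words of weight $k$ at distance $\big||x|-k\big|$ from $x$.

*Theorem 1:* For any program as in Proposition 1, there is a cubic network $P(x,w,z,g)$ on $n+2W+2m+O(T\log n)$ neurons in which
$$\hat c=(c,0,\kappa(c),1)$$
is stable for every $c\in Z$. The basin of $\hat c$ contains every state $(x,w,z,g)$ such that

1) $z'\ne0$ and $z''\ne0$;

2) $\phi(y)=c$ for all $y\in Y(x)$;

3) $Y(x)\cap Z\subset\{c\}$.

The coefficients of $P$ are integers. They are $n^{O(1)}$ if $m$ and the sizes and coefficients of the program and of the system are.

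Notice that nothing is assumed about $w$ or $g$.

*Proof:* Put $\Lambda=g+|z|$, and consider the following forms, all of degree at most three:
$$\begin{aligned}
V_1&=\Lambda\,|w|,\\
V_2&=2\Lambda\,Q(x)-g+\sum_i z_i\big(1-2\kappa_i(x)\big),\\
V_3&=\Lambda\,(|x|-k)^2,\\
V_4&=g\,s_1(1-s_J),\\
V_5&=(|z'|-|z''|)^2\,|w|.
\end{aligned}$$
Let $V_0=U$ and $P=\sum_{i=0}^5K^iV_i$, where the integer $K$ now exceeds the sum of the oscillations of the $V_i$. A flip is then a move exactly when it lowers the form of highest index among those that it changes.

Call a state *locked* if $\Lambda\ge1$. In an unlocked state, $V_1,\dots,V_5$ vanish identically in $(x,w)$, so $x$ and $w$ follow $U$. In a locked state the following facts hold.

(L1) A data flip changes $V_3$, but not $V_4$ or $V_5$. It is a move exactly when it brings $|x|$ nearer to $k$.

(L2) If $w=0$, a flip in $w$ raises $V_1$ and lowers none of $V_2,\dots,V_5$, so it is not a move. If $w\ne0$, there is a move: turn off $s_1$ if it is on, and otherwise any neuron of $w$ that is on. This lowers $V_1$ and raises none of $V_2,\dots,V_5$.

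(L3) If $w=0$ and $|x|=k$, a flip in the lock changes only $V_2$. If $x\notin Z$, then $Q(x)\ge1$ and turning off any lock neuron is a move. If $x\in Z$, the moves are the flips toward $(z,g)=(\kappa(x),1)$.

Hence the locked stable states are exactly the states $\hat c$ with $c\in Z$.

Consider now any descent from a state satisfying 1)–3). While $w\ne0$, a flip in $z$ changes $V_5$. It is a move only if it reduces $\big||z'|-|z''|\big|$, and such a flip cannot reduce $\min(|z'|,|z''|)$. By 1), the state therefore remains locked until $w=0$, and by (L2) this moment does arrive. Up to that moment, and afterwards for as long as $w=0$, the data can only move toward a word of $Y(x)$. This follows from (L1) in locked states and from Proposition 1 in unlocked ones.

Suppose first that $w$ remains zero. An unlocked state with $w=0$ is never stable, by Proposition 1. The descent thus ends at some $\hat y$ with $y\in Y(x)\cap Z$, and 3) gives $y=c$.

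Suppose next that $w$ leaves zero. By (L2) this happens in an unlocked state. By Proposition 1 the move turns on $s_1$, and the data are a word $y\in Y(x)$. While $s_1=1$ and $s_J=0$, turning on $g$ raises $V_4$, and turning on a neuron of $z$ raises $V_5$. So the program runs undisturbed to its end, where $s_J=1$ and the data equal $\phi(y)=c$. At this point the only move turns on $g$, which lowers $V_2$ and leaves $V_3,V_4,V_5$ at zero.

From then on $g$ stays on. Indeed, until $w$ returns to zero, $V_5$ keeps $z$ at zero. Therefore $V_5$ remains zero and no move can raise $V_4$ from zero, so turning off $g$ would raise $V_2$ without changing a higher form. Once $w=0$, facts (L2) and (L3) apply. The state thus remains locked, the data remain equal to $c$ by (L1), and the descent ends at $\hat c$. ∎

When the coefficients are $n^{O(1)}$, every descent has polynomial length, since each move lowers $P$ by at least one. A network can also be padded with extra neurons $v_i$ by adding $\sum v_i$ to its energy. These neurons return to zero independently of the others, and we shall use this without further comment.

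## IV. Applications: Spheres of Attraction

We first put the parallel decoder of [20] in the form of a program.

*Proposition 2:* For $1\le r\le n/4$, there is a system of $O(r\log(n/r))$ parity checks on $n$ bits with the following property. For any prescribed values of the checks, some program maps every word within distance $r$ of a solution to that solution. The program has one cell per check, $O(\sqrt n\log n)$ other cells, $O(\sqrt n\log^2n)$ instructions, and coefficients $n^{O(1)}$.

*Proof:* A standard random construction (see [4]) gives $O(r\log(n/r))$ checks such that every bit belongs to the same number $D$ of them, and every set $S$ of at most $2r$ bits meets at least $\frac{15}{16}D|S|$ of them. In one round, flip all the bits that belong to more than $D/2$ violated checks.

Let $S$ be the set of errors, with $1\le|S|\le r$. At least $\frac78D|S|$ checks meet $S$ exactly once, and these are violated. So at most $|S|/4$ errors escape being flipped. If $S'$ is any set of at most $|S|$ correct bits that are flipped, then
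$$\tfrac{15}{16}(|S|+|S'|)\le|S|+\tfrac12|S'|,$$
and so $|S'|\le|S|/7$. Each round therefore at least halves the number of errors, and $O(\log n)$ rounds suffice.

To carry out a round, compute and store the checks in batches of $\lceil\sqrt n\rceil$, each parity being the last binary digit of a sum. Then update the data in batches of the same size. ∎

*Theorem 2:* There are absolute constants $c_0,C>0$ such that, for all $d\ge3$ and $1\le t\le c_0N$,
$$t\log(N/t)\le N-\log M_d(N,t)\le C\,t\log(N/t).$$

*Proof:* Basins are disjoint, so $M_d(N,t)\binom Nt\le2^N$. This gives the left inequality.

For the right inequality, take $n=N-\lceil C't\log(N/t)\rceil$ and $k=\lfloor n/2\rfloor$, where $C'$ is a large constant. If $c_0$ is small, then $n\ge N/2$. We treat $t>N^{2/3}$ here and smaller $t$ in Appendix II.

There are $2^{O(t\log(n/t))}$ nonzero vectors in $\{0,\pm1\}^n$ with at most $2t$ nonzero coordinates. A random row with entries in $\{1,\dots,n\}$ is orthogonal to a given one with probability at most $1/n$. Hence some matrix $A$ with $O(t\log(n/t)/\log n)$ such rows has none of them in its kernel. The vector $Ax$ takes $2^{O(t\log(n/t))}$ values on $H^n$.

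Apply Proposition 2 with $r=2t$. By the pigeonhole principle, there is a set $\mathcal C$ of $2^{n-O(t\log(n/t))}$ words of weight $k$ on which both $Ax$ and the parity checks are constant. Let $Z$ be defined by $|x|=k$ and this value of $Ax$. Apply Theorem 1 to the decoding program, with $m=t+1$ and the key consisting of ones. The network has $n+O(t\log(n/t))$ neurons, which is at most $N$ if $C'$ is large enough.

Consider a state within distance $t$ of $\hat c$, where $c\in\mathcal C$. Both halves of $z$ are nonzero. Every $y\in Y(x)$ is within distance $2t$ of $c$. Hence $\phi(y)=c$, and $Ay\ne Ac$ unless $y=c$. By Theorem 1, the state lies in the basin of $\hat c$. ∎

## V. Applications: The Shannon Limit

The preceding construction has two losses. The lock is longer than the number of errors, and adjusting the weight may double that number. Both become negligible when the errors do not depend on the codeword. A key copied from the data is unlikely to be cancelled by a fixed pattern, and a fixed pattern hardly changes the weight of a typical word.

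We also need a test $Z$ of small redundancy that detects the errors. Given $\epsilon$, let $k=\lfloor n/2\rfloor$ and $m=\lfloor\epsilon n\rfloor$, and let $\kappa(x)$ consist of the first $2m$ bits of $x$.

*Proposition 3:* Fix $0<\epsilon<1/6$ and $0<\rho<1/2$. For every sufficiently small $\gamma>0$ and all large $n$, there is a system of at most $n$ linear equations, including $|x|=k$ and having integer coefficients $n^{O(1)}$, whose set of solutions satisfies
$$|Z|\ge2^{(1-2\epsilon/3)n}.$$
Moreover, uniformly over $e\in H^n$ with $|e|\le\rho n$ and $f\in H^{2m}$, all but an exponentially small fraction of the $c\in Z$ satisfy:

a) the weight of $c\oplus e$ differs from $k$ by at most $\gamma n$;

b) both halves of $\kappa(c)\oplus f$ have weight greater than $\gamma n$;

c) no word of $Z$ other than $c$ lies within distance $3\gamma n$ of $c\oplus e$.

*Proof:* See Appendix I.

*Theorem 3:* For $d\ge3$ and $0<\rho_0<1/2$,
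$$R_d(\rho_0)=1-h(\rho_0).$$
More precisely, for every $R<1-h(\rho_0)$ there is a $\delta>0$ such that, for all large $N$, some cubic network on $N$ neurons with integer coefficients $N^{O(1)}$ has a set $\mathcal C$ of at least $2^{RN}$ stable states with the following properties.

1) Every state in $\mathcal C$ has radius of attraction at least $\lfloor\delta N\rfloor$.

2) For every pattern $e$ of at most $\rho_0N$ errors, and all but a fraction $O(N^{-1/3})$ of the $c\in\mathcal C$, the basin of $c$ contains the whole ball of radius $\delta N$ around $c\oplus e$.

The implied constants depend only on $R$ and $\rho_0$.

*Proof:* If each pattern is corrected for at least half of $\mathcal C$, the disjointness of the basins gives $\frac12|\mathcal C|\binom N{\lfloor\rho_0N\rfloor}\le2^N$. Hence $R_d(\rho_0)\le1-h(\rho_0)$.

For the construction, put $\rho=(1+6\epsilon)\rho_0$, where $\epsilon$ is so small that $\rho<1/2$ and $h(\rho)+6\epsilon<1$. Define $\rho'\in(\rho,1/2)$ by $h(\rho')=h(\rho)+\epsilon$. Choose $0<\theta\le1/4$ so that, for large $B$, Proposition 2 corrects $\theta B$ errors among $B$ bits with at most $\epsilon B$ checks.

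*The basic code.* Given a linear code of length $b$, call a block error $v\in H^b$ *bad* if $|v\oplus a|\le|v|$ for some nonzero codeword $a$. Adding errors to a bad $v$ keeps it bad. Fix $b$ and a linear code of rate $R_0$, with
$$1-h(\rho)-3\epsilon\le R_0\le1-h(\rho)-2\epsilon,$$
for which independent errors of probability $\rho$ are bad with probability at most $\theta/4$. Such a code exists for large $b$ by the usual random coding argument.

Let $n=bB$, and let $C_{\rm in}$ be the product of $B$ copies of this code. Let $C_0$ be the subcode in which, for each information position, the $B$ bits in that position satisfy the checks of Proposition 2 with value zero. Then $C_0$ is linear and $|C_0|\ge2^{(R_0-\epsilon)n}$.

To decode $C_0$, replace each block by a nearest codeword, correct each information position by Proposition 2, and re-encode the blocks. This succeeds if at most $\theta B$ blocks have bad errors.

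Take $Z$ from Proposition 3, with $\gamma$ so small that
$$3\gamma<(\rho'-\rho)/2,\qquad 3\gamma b\le\theta/2.\tag{2}$$

*The program.* Let $L=\lfloor n^{1/3}\rfloor$. For $\ell=1,\dots,L$, choose independently a uniform permutation $\pi_\ell$ of the coordinates and a uniform word $u_\ell\in Z$. Put
$$\mathcal C_\ell=Z\cap(u_\ell\oplus\pi_\ell C_0),\qquad I_\ell=u_\ell\oplus\pi_\ell C_{\rm in}.$$
The program finds the first $\ell$ for which the data lie within distance $(\rho+\rho')n/2$ of $I_\ell$, and applies the decoder of $u_\ell\oplus\pi_\ell C_0$.

This needs no branching. For each $\ell$ in turn, add up the distances of the blocks, and set a flag if the test is passed for the first time. Then run the decoder, letting every write restore the old values unless the flag is set.

Treating the blocks in batches of $\lceil\sqrt n\rceil$, we use $\epsilon B+O(\sqrt n\log n)$ cells and $O(L\sqrt n\log^2n)$ instructions. The network of Theorem 1 therefore has at most $(1+5\epsilon)n$ neurons. Given a large $N$, take the largest multiple $n$ of $b$ with $(1+5\epsilon)n\le N$. Then $N\le(1+6\epsilon)n$, and so $\rho_0N\le\rho n$.

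*Good pairs.* From now on, write $e$ for the part of the error pattern that falls on $x$, and $f$ for the part that falls on $z$. The rest is irrelevant. Call a pair $(\ell,c)$, with $c\in\mathcal C_\ell$, *good* for $(e,f)$ if it satisfies a)–c) of Proposition 3 and also:

d) $\pi_\ell^{-1}e$ has at most $\theta B/2$ bad blocks;

e) $c\oplus e$ is at distance greater than $\rho'n$ from $I_j$ for every $j<\ell$.

Suppose that $(\ell,c)$ is good. Apply the error pattern to $\hat c$, and then flip at most $\gamma n$ further neurons. By b), both halves of $z$ are nonzero. By a), every $y\in Y(x)$ is within distance $3\gamma n$ of $c\oplus e$, so c) gives $Y(x)\cap Z\subset\{c\}$. By e) and (2), the program selects $\ell$ on input $y$. By d) and (2), it returns $c$. Theorem 1 now places the state in the basin of $\hat c$.

*Most pairs are good.* Fix $(e,f)$ and the first $\ell-1$ random choices, and pick $c$ uniformly in $\mathcal C_\ell$. The cosets of $\pi_\ell C_0$ partition $Z$, so $c$ is uniform on $Z$. Hence a)–c) fail with exponentially small probability.

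Condition e) fails with probability at most
$$L\,2^{(R_0+h(\rho'))n}/|Z|\le L\,2^{-\epsilon n/3}.$$
The word $\pi_\ell^{-1}e$ is distributed as independent errors of probability $|e|/n\le\rho$, conditioned on having weight $|e|$. This event has probability at least $1/(n+1)$. By Hoeffding's inequality, d) fails with probability at most $(n+1)\exp(-\theta^2B/8)$.

Altogether, the failure probability is at most $2^{-2\zeta n}$ for some constant $\zeta>0$. Say that $(e,f)$ *spoils* $\ell$ if more than a fraction $2^{-\zeta n}$ of $\mathcal C_\ell$ fails to be good. This event is determined by the first $\ell$ choices. By Markov's inequality, its probability given the earlier choices is at most $2^{-\zeta n}$. With $j_0=\lceil3/\zeta\rceil$, the probability that some $(e,f)$ spoils $j_0$ indices is therefore at most
$$4^nL^{j_0}2^{-\zeta j_0n}=o(1).$$

Since $C_0$ has $2^n/|C_0|$ cosets, the probability that $|\mathcal C_\ell|<|Z|\,|C_0|/(n2^n)$ is at most $1/n$. We can thus fix all the choices so that no pattern spoils $j_0$ indices, and every $\mathcal C_\ell$ has at least $M_0=\lceil2^{(R_0-2\epsilon)n}\rceil$ words.

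Keep $M_0$ randomly chosen words of each $\mathcal C_\ell$. By Hoeffding's inequality for sampling without replacement, we may suppose that this raises the fraction of failures by at most $1/n$, simultaneously for all $\ell$ and $(e,f)$. For every pattern, all but a fraction $O(n^{-1/3})$ of the retained pairs are now good.

Finally, discard the pairs that are not good for the zero pattern. By e), the remaining words $c$ are distinct. The corresponding states $\hat c$ satisfy 1) and 2) with $\delta=\gamma/2$, and their rate is at least
$$\frac{1-h(\rho)-5\epsilon}{1+6\epsilon}.$$
This tends to $1-h(\rho_0)$ as $\epsilon\to0$. ∎

Averaging over the error pattern shows, in particular, that cubic networks achieve the capacity of the binary symmetric channel.

A few limitations should be stated. Our networks are densely connected, their weights are designed rather than learned, and they have stable states outside $\mathcal C$. We have not determined the best constant in Theorem 2. We also leave open whether Theorems 2 and 3 hold for $d=2$. The third degree is used to let one neuron switch a quadratic form on or off.

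## Appendix I: Proof of Proposition 3

Choose $0<\beta<1/2$ with $h(\beta)+\beta<\epsilon/2$. Suppose that $\gamma<\epsilon/4$, $\rho+3\gamma<1/2$ and $h(3\gamma)<\beta/2$. Let $q$ be a prime between $n^K$ and $2n^K$, where the constant $K\ge5$ will be fixed at the end. Let $A$ be a uniform random $a\times n$ matrix over $\mathbb F_q$, with $a$ chosen so that
$$\Gamma=q^a=2^{\epsilon n/2+O(\log n)}.$$

For $V\subset\{0,\pm1\}^n$, put $X_V=|V\cap\ker A|$. A list of vectors of rank $i$ lies in $\ker A$ with probability $\Gamma^{-i}$. A subspace of dimension $i$ contains at most $3^i$ vectors of $\{0,\pm1\}^n$, since some $i$ coordinates determine its elements. Choosing the members of a list one at a time, we get
$$\mathbb E\,X_V^{\,j}\le\big(|V|/\Gamma+3^j\big)^j.$$
Take $j=\lceil\sqrt n\rceil$. By Markov's inequality, except with probability $8^{-n}$,
$$X_V\le2^{O(\sqrt n)}\big(|V|/\Gamma+1\big).\tag{3}$$
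With probability tending to one, (3) therefore holds simultaneously for the following sets:

1) the vectors of $\{0,\pm1\}^n$ with a given support;

2) the subcubes of $H^n$;

3) for each $(e,f)$, the words of $H^n$ that violate a) or b).

Two further properties hold with probability tending to one. By the union bound, $\ker A$ contains no nonzero vector of $\{0,\pm1\}^n$ with at most $\beta n$ nonzero coordinates. By pairwise independence and Chebyshev's inequality, it contains at least $\binom nk/(2\Gamma)$ words of weight $k$. Fix a matrix with all these properties.

The sets in 3) have exponentially small density, by Hoeffding's inequality. So (3) shows that at most $2^{n-\Omega(n)}/\Gamma$ words of $\ker A$ violate a) or b).

Suppose next that $c$ and $y$ are distinct words of $\ker A$, with $y$ within distance $3\gamma n$ of $c\oplus e$. There are at most $2^{h(3\gamma)n}$ possibilities for the support $S$ of $y-c$, and $\beta n<|S|\le n/2$. Given $S$, we count the possible vectors $y-c$ by 1). Each of them determines $c$ on $S$, and we count the completions of $c$ by 2). The number of such $c$ for a given $S$ is at most
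$$2^{O(\sqrt n)}\Big(\frac{2^{|S|}}\Gamma+1\Big)\frac{2^{n-|S|}}\Gamma\le\frac{2^{n-\beta n+O(\sqrt n)}}\Gamma.$$
Summing over $S$, we conclude that the words excluded in this paragraph and the preceding one number at most $2^{n-\zeta_0n}/\Gamma$ for large $n$, where $\zeta_0>0$ does not depend on $K$.

Now regard the entries of $A$ as integers in $[0,q)$. For a word of the kernel, each coordinate of $Ax$ is one of at most $n$ multiples of $q$. Thus $Ax$ takes at most $n^a\le\Gamma^{1/K}$ values on these words. Let $Z$ be a largest class of kernel words of weight $k$ with a common value of $Ax$. It is the solution set of a system of the required kind, and
$$|Z|\ge2^{n-O(\log n)}\,\Gamma^{-1-1/K}\ge2^{(1-2\epsilon/3)n}.$$
If $K>2/\zeta_0$, the words that violate a), b) or c) form an exponentially small fraction of $Z$. ∎

## Appendix II: Small Radii

We complete the proof of Theorem 2 for $t\le N^{2/3}$. We may now spend only $O(t\log n)$ auxiliary neurons, so we add two instructions to those of Section II.

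*Flipping an addressed bit.* Let
$$\Phi_i=(2n^4-i^2,\ 2n^2i),\qquad 1\le i\le n.$$
Then $\langle\Phi_i,\Phi_j\rangle=4n^8-2n^4(i-j)^2+i^2j^2$, and hence
$$|\langle\Phi_i,\Phi_j\rangle|<\|\Phi_i\|^2\qquad(i\ne j).\tag{4}$$
Suppose that the cells hold the sign $1-2x_j$ and the vector $\psi=(1-2x_j)\Phi_j$, where $j$ may depend on the input. With $O(\log n)$ reads, record the future weight of the data and the present value $\nu'$ of $\sum_ix_i\Phi_i$. Put $\xi=\sum_ix_i\Phi_i-\nu'$.

The quadratic form $\langle\xi,\xi-\psi\rangle$ vanishes both before and after the flip of $x_j$. By (4), flipping any other data bit from either of these two states makes it positive. Use it as the data part of the holding form, and give the cell part a weight exceeding its oscillation. With $D=G=\|\xi-\psi\|^2$, we obtain an instruction whose only move flips $x_j$. If the sign and $\psi$ are set to zero, the instruction does nothing.

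*Repetition.* Consider a block of reads and erases that ends with the same cells blank as at its start. Formula (1), with the first instruction of the block in place of $(E_0,G_0)$, gives a cubic form $U_0$ that executes the block once. Given $U_u$, apply (1) with a new clock to the following three instructions.

1) *Wait:* $E=0$ and $G=1-s$, where $s$ is the last neuron of the newest clock of $U_u$.

2) *Reset:* erase all the clock neurons of $U_u$, while holding the cells and the data.

3) *Wait* again.

Multiply the resulting form by an integer exceeding the oscillation of $U_u$, add $U_u$, and call the sum $U_{u+1}$. During a wait, the old neurons follow $U_u$. During the reset, each of their flips changes the new form, so $U_u$ has no influence. By induction, $U_u$ is cubic, has $5u$ additional neurons, executes the block $2^u$ times, and stops with all its clock neurons on.

In the same way, $U_u$ can be inserted in a main program as a single wait. We add its clock neurons to $E_0$ and to the other holding forms, with value 0 before the wait and 1 after it. We then scale the main form to dominate $U_u$ and add the two.

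*The code.* Take a prime $p$ with $n<p\le2n$. Let $A$ be the integer matrix with entries $i^j\bmod p$, where $0\le j<4t$ indexes the rows and $1\le i\le n$ the columns. Any $4t$ columns are independent modulo $p$. Let $Z$ be a largest class of words of weight $k$ with a common value of $Ax$. Then $|Z|\ge2^{n-O(t\log n)}$, and distinct words of $Z$ are at distance greater than $4t$.

Let $y$ be within distance $2t$ of some $c\in Z$. The program first reads $Ay$ into $O(t\log n)$ cells. Syndrome decoding of Reed–Solomon codes (the Berlekamp–Massey algorithm, a search for the roots, and evaluation of the error values; see [16]) recovers $y-c$ from $Ay-Ac$ modulo $p$. It takes time $n^{O(1)}$ and space $O(t\log n)$.

A one-tape Turing machine with the same bounds can therefore list, in fixed positions, the signs and vectors $\psi$ of the required flips, padded with zeros to $2t$ entries, and then idle. Each bit of its next configuration is a function of boundedly many bits of the present one. One step is thus a block of boundedly many reads and erases, and we repeat this block $2^u$ times with $u=O(\log n)$. The program ends with $2t$ addressed flips.

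In all, we have used $O(t\log n)=O(t\log(N/t))$ neurons for cells and clocks. The resulting cubic form has properties 1)–3) of Proposition 1 for every such $y$, and this is all that the proof of Theorem 1 requires. Taking $\mathcal C=Z$, $m=t+1$ and the key consisting of ones, we conclude as in Section IV. In this range our coefficients have $O(\log^2N)$ bits rather than $O(\log N)$. ∎
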